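\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\lo}{\underline{\mu}}
\newcommand{\hi}{\overline{\mu}}
\newcommand{\eps}{\varepsilon}

\title{Hiring and firing with many types and many salaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the signaling game of Ekström and Tolonen-Weckström, an employee with a privately known capacity names a salary, and an employer who observes the capacity through Brownian noise decides when to end the employment. They constructed an equilibrium for two capacities and two salaries. We allow any compactly supported capacity distribution and any finite menu of salaries, and prove that there is always a perfect Bayesian equilibrium satisfying the D1 criterion.

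Suppose next that the lowest salary is at most the lowest capacity, and that the other salaries lie strictly between the extreme capacities. We give an explicit spacing condition on the menu, with an optimal constant, under which the claim is non-decreasing in the capacity in every equilibrium. Under this condition, or if the salaries interlace the capacities, there is an equilibrium in which almost no type claims less than the highest salary below their capacity. For two salaries the condition is void, there are exactly two equilibrium outcomes, and only one satisfies D1. Statements about all equilibria use a tie-breaking rule for an employer who is certain that the capacity equals the salary. We also answer an open question on mixed equilibria in the two-type game.
\end{abstract}

\section{Introduction}

A job applicant who asks for a high salary suggests that they are worth it, but also gives the employer less reason to be patient with poor results. When both ability and pay have many levels, it is natural to ask whether this risk of dismissal sorts the applicants, so that the more able ones ask for more.

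We study this question in the following version of a game introduced by Ekström and Tolonen-Weckström \cite{ET}.
\begin{itemize}
\item[(i)] The capacity $\mu$ of the employee (Player 1) is drawn from a known distribution with compact support, whose extreme points are $\lo<\hi$.
\item[(ii)] Knowing $\mu$, Player 1 selects a claim $C$ from a menu $0<c_0<\dots<c_n$.
\item[(iii)] The employer (Player 2) sees $C$, follows the revenue $X_t=\mu t+\sigma W_t$, where $W$ is a Brownian motion, and ends the employment at a stopping time $\tau\in[0,\infty]$.
\item[(iv)] Until $\tau$, Player 2 collects the revenue and pays Player 1 at rate $C$. Both discount at rate $r$.
\end{itemize}

The main result of \cite{ET}, their Theorem~7, treats two capacities and two salaries with $c_0\le\lo<c_1<\hi$. It exhibits a perfect Bayesian equilibrium (PBE) in which the strong type claims $c_1$ and the weak type imitates with positive probability. Refinements are not pursued there, and the possibility of mixing when $\lo<c_0<c_1<\hi$ is left open \cite[Remarks 8 and 9]{ET}. We know of no later work on this game with more types or more salaries.

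Job market signaling goes back to \cite{S}. Employer learning and grades are added in \cite{AP} and \cite{DG}, and it is shown in \cite{FHT} that such extra information may produce non-monotone equilibria. An informed seller facing a buyer who learns from experience is considered in \cite{GW}. The D1 criterion for beliefs off the equilibrium path comes from \cite{BS} and \cite{CK}, and its use together with a single-crossing property follows \cite{CS}.

For the employer's problem we combine filtering under a general prior, as in \cite{EV}, with a lattice comparison in the spirit of \cite{T}; for Lipschitz stopping boundaries in other problems, see \cite{DS}. Equilibria are obtained as limits of games with trembles, a device from \cite{Se} and \cite{KM}. The difficulty is that with more than two types the firing rules are no longer explicit, and single crossing can fail. Our main tool is a two-sided estimate of how a discounted first passage time depends on the drift (Lemma~\ref{sens}).

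Theorem~\ref{main} shows that a PBE satisfying D1 exists for every distribution and menu as in (i) and (ii). Its remaining parts assume that $c_0\le\lo<c_1<\dots<c_n<\hi$. In that case the feature of \cite[Theorem 7]{ET} that we extend is the absence of \emph{underclaiming}: a type above $c_k$ asks for at least $c_k$. We obtain such an equilibrium if the salaries are sufficiently spaced relative to the signal-to-noise ratio, or if they interlace the types. Under the spacing condition every PBE is monotone. For two salaries no condition is needed, and we find all equilibrium outcomes. In particular, the outcome found in \cite{ET} is the only one in their game that satisfies D1. Results about all equilibria are subject to the tie-breaking rule (C) in Definition~\ref{pbe}.

Section~\ref{setup} formulates the game, and Section~\ref{filt} prepares the filtering. The main theorem is proved in Section~\ref{eq}. Section~\ref{ext} gives closed formulas for interlaced types, examines the sharpness of the conditions, and answers the open question.

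\section{Set-up}\label{setup}

Let $\rho$ be the law of $\mu$ and $\Theta$ its compact support, with $\lo=\min\Theta<\max\Theta=\hi$. Points of $\Theta$ are called types. Fix $\sigma,r>0$ and $n\ge1$, put $c_{n+1}=\infty$, and let $\omega=(\hi-\lo)/\sigma$. A salary $c$ is \emph{risky} if $\lo<c<\hi$.

For $m\in\mathbb R$, let $\P_m$ be the law of $X_t=mt+\sigma W_t$. Let $\mathcal T$ be the set of stopping times of the right-continuous filtration generated by $X$. The laws $\P_m$ are locally equivalent, so an almost sure inequality between stopping times holds for all $m$ if it holds for one. We identify stopping times that agree almost surely. Put
\[q_\tau(m)=\E_m[1-e^{-r\tau}].\]
We multiply all payoffs by $r$. If the claim $c$ is met by $\tau$, then type $m$ receives $cq_\tau(m)$, and an employer with belief $\nu$ expects
\[J_c(\tau,\nu)=\int(m-c)\,q_\tau(m)\,\nu(dm).\]
We use the same notation for finite measures $\nu$ that are not normalized.

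A strategy of Player 1 is a Borel map $a=(a_0,\dots,a_n)$ from $\Theta$ to the probability vectors, where $a_k(m)$ is the probability that type $m$ claims $c_k$. Write $\rho_k(dm)=a_k(m)\rho(dm)$, and call $c_k$ \emph{used} if $\rho_k\ne0$. A strategy of Player 2 is a vector $(\tau_0,\dots,\tau_n)\in\mathcal T^{n+1}$, and a belief system is a vector $(\nu_0,\dots,\nu_n)$ of probability measures on $\Theta$. We set
\[U_k=c_kq_{\tau_k},\qquad U=\max_kU_k,\qquad O_k=\{m\in\Theta:U_k(m)=U(m)\}.\]

Let $\mathcal B$ consist of the constants $\pm\infty$ and the functions $b:[0,\infty)\to\mathbb R$ with
\[\lo\,h\le b(t+h)-b(t)\le\hi\,h,\qquad t,h\ge0.\]
For $b\in\mathcal B$ we call $\tau_b=\inf\{t\ge0:X_t\le b(t)\}$ a \emph{threshold rule}, and write $q_b=q_{\tau_b}$. The rule is \emph{proper} if $-\infty<b(0)<0$. Otherwise it equals $0$ or $\infty$.

\begin{definition}\label{pbe}
{\bf (Perfect Bayesian equilibrium.)} A pair of strategies and a belief system form a PBE if the following hold for every $k$.
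\begin{itemize}
\item[\rm(A)] Rationality: $a_k(m)>0$ only if $m\in O_k$, and $\tau_k$ maximizes $J_{c_k}(\cdot,\nu_k)$ over $\mathcal T$.
\item[\rm(B)] Bayesian updating: if $c_k$ is used, then $\nu_k=\rho_k/\rho_k(\Theta)$.
\item[\rm(C)] Tie-breaking: $\tau_k$ is a threshold rule, and $\tau_k=\infty$ if $c_k\le\lo$.
\end{itemize}
The outcome of a PBE consists of the measures $\rho_k$ and the stopping times at the used claims.
\end{definition}

\begin{remark}
Conditions (A) and (B) are those of \cite{ET}. Condition (C) follows from (A) unless $\nu_k=\delta_{c_k}$, in which case every stopping time is optimal. This is clear if $c_k$ is not risky, and follows from Lemma~\ref{employer} otherwise.
\end{remark}

A PBE is \emph{monotone} if $m<m'$, $a_k(m)>0$ and $a_j(m')>0$ imply $k\le j$. It has \emph{no underclaiming} if $\rho_j((c_{j+1},\infty))=0$ for all $j$, that is, if $\P(C<c_k<\mu)=0$ for all $k$. A \emph{best response} to $c_k$ is a stopping time that satisfies (C) and maximizes $J_{c_k}(\cdot,\nu)$ for some belief $\nu$.

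\begin{definition}
{\bf (The D1 criterion.)} In a given PBE, type $m$ is eliminated at an unused claim $c_k$ if there is a type $m'$ such that every best response $\tau$ to $c_k$ with $c_kq_\tau(m)\ge U(m)$ satisfies $c_kq_\tau(m')>U(m')$. The PBE satisfies D1 if, at each unused claim, either all types are eliminated or the belief is concentrated on types that are not.
\end{definition}

\begin{remark}\label{touch}
If $\tau$ is a best response to $c_k$ and $c_kq_\tau\le U$ on $\Theta$, with equality at $m$, then $m$ is not eliminated at $c_k$.
\end{remark}

\section{Filtering}\label{filt}

Under a general prior the posterior mean is not a time-homogeneous diffusion, so we work with the state $(t,X_t)$. Fix a risky salary $c$. The density of $\P_m$ with respect to $\P_c$ at time $t$ is $\ell_m(t,X_t)$, where
\[\ell_m(t,x)=\exp\Big\{\frac{m-c}{\sigma^2}\Big(x-\frac{m+c}2\,t\Big)\Big\}.\]
The posterior is thus proportional to $\ell_m(t,X_t)\nu(dm)$, and by Fubini's theorem
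\begin{equation}\label{G}
J_c(\tau,\nu)=\E_c\Big[\int_0^\tau re^{-rt}G_\nu(t,X_t)\,dt\Big],\qquad G_\nu(t,x)=\int(m-c)\ell_m(t,x)\,\nu(dm).
\end{equation}
Here $\E_c|G_\nu(t,X_t)|\le\int|m-c|\,\nu(dm)$.

Differentiating the density gives $\partial_m\P_m(\tau>t)=\sigma^{-2}\E_m[(X_t-mt)1_{\{\tau>t\}}]$, which is bounded in absolute value by $\sqrt t/\sigma$. Since $q_\tau(m)=\int_0^\infty re^{-rt}\P_m(\tau>t)\,dt$, the functions $q_\tau$ are differentiable and have a common Lipschitz constant.

\begin{lemma}\label{compact}
Every sequence in $\mathcal B$ has a subsequence that converges locally uniformly to an element of $\mathcal B$, possibly $\pm\infty$. If $b_j\to b$ in this sense, then $\tau_{b_j}\to\tau_b$ almost surely and $q_{b_j}\to q_b$ uniformly on $[\lo,\hi]$. If also $\nu_j\to\nu$ weakly and $\tau_{b_j}$ maximizes $J_c(\cdot,\nu_j)$, then $\tau_b$ maximizes $J_c(\cdot,\nu)$.
\end{lemma}

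\begin{proof}
The first claim follows from the Arzelà--Ascoli theorem. The convergence of the stopping times is clear if $b=\pm\infty$, so let $b$ be finite. For $T<\tau_b$ the path $X-b$ has a positive minimum on $[0,T]$, whence $\liminf\tau_{b_j}\ge\tau_b$. Since $b$ is Lipschitz, the strong Markov property and the law of the iterated logarithm show that on $\{\tau_b<\infty\}$ we have $X_t<b(t)$ at times $t$ arbitrarily close to $\tau_b$. Hence $\limsup\tau_{b_j}\le\tau_b$. Bounded convergence and the common Lipschitz constant give the uniform convergence. The last claim follows by taking limits in $J_c(\tau_{b_j},\nu_j)\ge J_c(\tau,\nu_j)$.
\end{proof}

\section{Equilibria for general distributions and menus}\label{eq}

The analogue of the parameter ordering in \cite{ET} is
\begin{equation}\label{order}
0<c_0\le\lo<c_1<\dots<c_n<\hi.
\end{equation}
It is assumed only where stated. We study the two players in turn, and then combine the results in Subsection~\ref{verif}.

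\subsection{The employer's perspective}

\begin{lemma}\label{employer}
Let $c>0$ be risky, and let $\nu$ be a finite measure on $\Theta$ with $\nu(\Theta\setminus\{c\})>0$.
\begin{itemize}
\item[\rm(i)] $J_c(\cdot,\nu)$ has a unique maximizer $\tau(c,\nu)$. It is a threshold rule, and $\nu\mapsto q_{\tau(c,\nu)}$ is continuous from the weak topology to $C([\lo,\hi])$.
\item[\rm(ii)] If $\eta\ne0$ is a finite measure on $\Theta\cap[\lo,c)$, then $\tau(c,\nu+\eta)\le\tau(c,\nu)$.
\item[\rm(iii)] Suppose that $\tau=\tau(c,\nu)\ne0$ and that the part of $\nu$ above $c$ is concentrated at one point $m^*$. Let $0<\tilde c<c$ and $\tilde\tau\in\mathcal T$. If $cq_\tau\ge\tilde cq_{\tilde\tau}$ holds $\nu$-a.e.\ on $[\lo,c)$, then $cq_\tau(m^*)>\tilde cq_{\tilde\tau}(m^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
The value of problem \eqref{G} started from $(t,x)$ is
\[V(t,x)=\sup_{\tau\in\mathcal T}\int(m-c)\ell_m(t,x)q_\tau(m)\,\nu(dm),\]
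which is non-negative and continuous. The function $(m-c)\ell_m(t,x)$ is increasing in $x-(m+c)t/2$, strictly if $m\ne c$, and $(m+c)/2\in[\lo,\hi]$. Hence $G_\nu$ is strictly increasing in $x$, $V$ is non-decreasing in $x$, and
\[V(t+h,x+\lo h)\le V(t,x)\le V(t+h,x+\hi h),\qquad h\ge0.\]
It follows that $\{V=0\}=\{(t,x):x\le b(t)\}$ for some $b\in\mathcal B$. The accumulated gain is continuous on $[0,\infty]$ and has an integrable supremum, so the first entry time into $\{V=0\}$ is optimal; see \cite[Appendix D]{KS} and \cite[Chapter I]{PS}. From the initial state $(0,x)$ this time is $\tau_{b-x}$.

Next we compare two problems. Suppose that $\tau$ and $\tau'$ are optimal for running gains $G$ and $G'$, respectively, where $G<G'$ everywhere. Comparing $\tau$ with $\tau\wedge\tau'$, and $\tau'$ with $\tau\vee\tau'$, gives
\[\E_c\Big[\int_{\tau\wedge\tau'}^{\tau}e^{-rt}G'(t,X_t)\,dt\Big]\le0\le\E_c\Big[\int_{\tau\wedge\tau'}^{\tau}e^{-rt}G(t,X_t)\,dt\Big],\]
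so $\tau\le\tau'$. Applied to $G_\nu(t,x-\eps)<G_\nu(t,x)<G_\nu(t,x+\eps)$, this shows that every maximizer of $J_c(\cdot,\nu)$ lies between $\tau_{b+\eps}$ and $\tau_{b-\eps}$. Letting $\eps\to0$ proves uniqueness, by Lemma~\ref{compact}. Continuity follows from uniqueness and the same lemma. The comparison also gives (ii), because $G_{\nu+\eta}<G_\nu$.

In (iii), uniqueness gives $J_c(\tau,\nu)>J_c(0,\nu)=0$. Thus $cJ_c(\tau,\nu)>\tilde cJ_c(\tau,\nu)\ge\tilde cJ_c(\tilde\tau,\nu)$, that is,
\[\int(m-c)\big(cq_\tau(m)-\tilde cq_{\tilde\tau}(m)\big)\,\nu(dm)>0.\]
The contribution from $[\lo,c]$ is non-positive, so the one from $m^*$ is positive.
\end{proof}

Clearly $\tau(c,\nu)=\infty$ if $\nu$ has no mass below $c$, and $\tau(c,\nu)=0$ if it has no mass above $c$.

Two-point beliefs are solved in \cite[Subsection 4.1]{ET}. Let $m<c<m'$ and $\nu=\delta_m+\phi\delta_{m'}$ with $\phi>0$, and define $\gamma>0$ and $\beta$ by
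\begin{equation}\label{beta}
\gamma(1+\gamma)=\frac{2r\sigma^2}{(m'-m)^2},\qquad\beta=\frac{\gamma(c-m)}{(1+\gamma)(m'-c)}.
\end{equation}
It is optimal to stop as soon as the posterior odds of $m'$ are at most $\beta$. Equivalently, $\tau(c,\nu)=\tau_b$ with
\begin{equation}\label{line}
b(t)=\frac{\sigma^2}{m'-m}\log\frac\beta\phi+\frac{m+m'}2\,t.
\end{equation}

\subsection{The employee's perspective}

Put $\Delta=\hi-\lo$ and
\[\kappa=\sigma\sqrt{2r},\qquad K=\sqrt{\kappa^2+\Delta^2},\qquad\psi(d)=\frac{d+\sqrt{d^2+\kappa^2}}{\sigma^2}.\]
The function $\psi$ is positive and increasing. For a line $b(t)=-h+st$ with $h>0$ we have the classical formula
\begin{equation}\label{laplace}
\E_m[e^{-r\tau_b}]=e^{-h\psi(m-s)}.
\end{equation}
For curved boundaries, the next estimate takes the place of this formula. Let
\[\Phi(q)=\frac{1-q}q\log\frac1{1-q}=1-\sum_{i\ge1}\frac{q^i}{i(i+1)},\qquad0<q<1.\]

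\begin{lemma}\label{sens}
If $\tau_b$ is proper, then on $[\lo,\hi]$ we have $0<q_b<1$ and
\[\frac{\Phi(q_b)}K\le\frac{q_b'}{q_b}\le\frac{\Phi(q_b)}\kappa.\]
\end{lemma}

\begin{proof}
Fix $m\in[\lo,\hi]$ and let $L(t,x)=\E_m[\exp(-r\tau_{b(t+\cdot)-x})]$. By Lemma~\ref{compact}, $L$ is continuous, and it equals $1$ for $x\le b(t)$. By the strong Markov property and interior parabolic regularity, $L$ is smooth in $\{x>b(t)\}$, where
\[L_t+\tfrac12\sigma^2L_{xx}+mL_x=rL.\]

Let $x\ge b(t)$ and $h>0$. When the path started at $x$ reaches the boundary, the path started at $x+h$ is at distance $h$ from it. From that point on, the boundary lies between the lines with slopes $\lo$ and $\hi$. The strong Markov property and \eqref{laplace} therefore give
\[e^{-h\psi(\Delta)}L(t,x)\le L(t,x+h)\le e^{-h\psi(-\Delta)}L(t,x).\]
Thus, in $\{x>b(t)\}$, we have $0<L<1$ and
\begin{equation}\label{grad}
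\psi(-\Delta)\le v:=-L_x/L\le\psi(\Delta).
\end{equation}
If $v=\psi(d)$, then $r+\sigma^2v^2/2=v\sqrt{d^2+\kappa^2}$. Consequently
\begin{equation}\label{vb}
\kappa v\le r+\tfrac12\sigma^2v^2\le Kv.
\end{equation}

Now let $0<\eps<\kappa$ and $\alpha>1$, and consider the bounded process $M_t=e^{-rt}L(t,X_t)^\alpha$, stopped at $\tau_b$. By Itô's formula, its drift under $\P_{m+\eps}$ before $\tau_b$ is $M_t$ times
\[D=(\alpha-1)\big(r+\tfrac12\alpha\sigma^2v^2\big)-\alpha\eps v.\]
By \eqref{vb},
\[v\big((\alpha-1)\kappa-\alpha\eps\big)\le D\le\alpha v\big((\alpha-1)K-\eps\big).\]
So $M$ is a supermartingale for $\alpha=1+\eps/K$ and a submartingale for $\alpha=(1-\eps/\kappa)^{-1}$. With $y=-\log(1-q_b)$ we have $M_0=e^{-\alpha y(m)}$ and $\E_{m+\eps}[M_\infty]=e^{-y(m+\eps)}$. Hence
\[(1+\eps/K)\,y(m)\le y(m+\eps)\le(1-\eps/\kappa)^{-1}y(m).\]
Letting $\eps\to0$ gives $1/K\le y'/y\le1/\kappa$, and $y'/y=q_b'/(q_b\Phi(q_b))$.
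\end{proof}

Define $H(c_0)=0$ and
\[H(c)=c_0\Phi(c_0/c)=(c-c_0)\log\frac c{c-c_0},\qquad c>c_0.\]
This function is strictly increasing. Our spacing condition at $c_k$ is
\begin{equation}\label{S}\tag{S$_k$}
H(c_k)>\sqrt{1+\frac{\omega^2}{2r}}\;H(c_{k-1}).
\end{equation}
The square root equals $K/\kappa$. Note that (S$_1$) always holds.

\begin{lemma}\label{cross}
{\bf (Single crossing.)} Assume \eqref{order} and \eqref{S}, and let $0\le j<k$. Let $w=c_kq_\tau$ and $\tilde w=c_jq_{\tilde\tau}$, where $\tau$ and $\tilde\tau$ are threshold rules. If $w(m)\ge\max\{c_0,\tilde w(m)\}$ for some $m\in[\lo,\hi]$, then $w>\tilde w$ on $(m,\hi]$.
\end{lemma}

\begin{proof}
We have $\tau\ne0$, and the case $\tau=\infty$ is trivial. So let $\tau$ be proper. Then $w$ is strictly increasing by Lemma~\ref{sens}, which settles the cases where $j=0$ or $\tilde\tau$ is not proper.

For the remaining case, observe that $-\log\Phi(q)=\sum_{i\ge1}d_iq^i$ with $d_i\ge0$ and $d_1=1/2$. Therefore, for $0<\tilde c<c$,
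\begin{equation}\label{ratio}
u\mapsto\frac{\Phi(u/c)}{\Phi(u/\tilde c)}=\exp\Big\{\sum_{i\ge1}d_iu^i(\tilde c^{-i}-c^{-i})\Big\}\quad\text{is strictly increasing on }(0,\tilde c).
\end{equation}
At any point of $[m,\hi]$ where $w$ and $\tilde w$ have a common value $u$, we have $c_0\le u<c_j$. Lemma~\ref{sens} and \eqref{ratio} then give
\[\frac{w'}{\tilde w'}\ge\frac\kappa K\,\frac{\Phi(u/c_k)}{\Phi(u/c_j)}\ge\frac\kappa K\,\frac{H(c_k)}{H(c_j)}>1.\]
Thus $w-\tilde w$ is non-negative at $m$ and has a positive derivative at each of its zeros in $[m,\hi]$. The claim follows.
\end{proof}

\subsection{Verification of equilibrium}\label{verif}

As an alternative to \eqref{S} we use a condition that does not involve $\sigma$ or $r$:
\begin{equation}\label{I}\tag{I$_k$}
(c_k,c_{k+1}]\text{ contains at most one type.}
\end{equation}

\begin{theorem}\label{main}
Let $\rho$ be any distribution with compact support and $\lo<\hi$, and let $0<c_0<\dots<c_n$ be any finite menu.
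\begin{itemize}
\item[\rm(a)] There is a PBE that satisfies D1.
\end{itemize}
Assume in addition \eqref{order}.
\begin{itemize}
\item[\rm(b)] If for each $k=2,\dots,n$ at least one of \eqref{S} and \eqref{I} holds, then there is a PBE that satisfies D1 and has no underclaiming.
\item[\rm(c)] If \eqref{S} holds for all $k=2,\dots,n$, then every PBE is monotone, and every PBE that satisfies D1 has no underclaiming.
\item[\rm(d)] If $n=1$, then there are exactly two PBE outcomes. The first is pooling on $c_0$, and only the second arises from a PBE satisfying D1. The second is pooling on $c_1$ if $c_1q_{\tau(c_1,\rho)}(\lo)\ge c_0$. Otherwise it uses both claims, $\tau_1$ is proper, and there is $\theta\in[\lo,c_1)$ such that types below $\theta$ claim $c_0$ and types above $\theta$ claim $c_1$.
\end{itemize}
\end{theorem}

\begin{proof}
We first construct equilibria of perturbed games, and then treat the four parts.

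\medskip\noindent
{\bf A perturbed game.}
For each risky $c_k$ choose a type $m_k>c_k$, taking $m_k\le c_{k+1}$ whenever this is possible. Let $\mathcal A$ be the set of vectors $(\rho_0,\dots,\rho_n)$ of non-negative measures with sum $\rho$. It is convex and compact in the topology of weak convergence.

Fix $\eps>0$. To each element of $\mathcal A$ associate the stopping times
\[\tau_k=\begin{cases}\infty&\text{if }c_k\le\lo,\\ \tau(c_k,\rho_k+\eps\delta_{m_k})&\text{if $c_k$ is risky},\\ 0&\text{if }c_k\ge\hi,\end{cases}\]
and then the set of maximizers over $\mathcal A$ of $(\rho'_0,\dots,\rho'_n)\mapsto\sum_k\int U_k\,d\rho'_k$. This set is non-empty and convex. By Lemma~\ref{employer}(i), the resulting correspondence has a closed graph, so it has a fixed point by the Fan--Glicksberg theorem \cite{F,G}. The maximum equals $\int U\,d\rho$, and hence the fixed point satisfies
\begin{equation}\label{fix}
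\sum_k\int(U-U_k)\,d\rho_k=0.
\end{equation}
That is, each $\rho_k$ is concentrated on $O_k$. If $c_k$ is risky and $\rho_k$ has no mass below $c_k$, then $\tau_k=\infty$. Therefore
\begin{equation}\label{P}
\text{for each risky $c_k$, either $\tau_k=\infty$ or $O_k$ contains a type $m\le c_k$.}
\end{equation}

\medskip\noindent
{\bf Proof of (a).}
Let $\eps\to0$ along a sequence on which the fixed points converge, as do the boundaries and the normalized measures $\rho_k+\eps\delta_{m_k}$ at the risky claims. By Lemma~\ref{compact}, the functions $U_k$ converge uniformly, so \eqref{fix} and \eqref{P} hold in the limit. By the same lemma, the limiting rules are optimal for the limiting beliefs, and these beliefs satisfy (B). At a claim that is not risky, $\tau_k$ is optimal for every belief, and we choose one that satisfies (B).

The union of the sets $O_k$ over the used claims is closed and has full measure, so it equals $\Theta$. We can thus choose versions of $a_k=d\rho_k/d\rho$ for which every type makes only used claims that are optimal for that type. This is a PBE. Changing the response to an unused claim does not alter $U$ on $\Theta$, provided that the new payoff is at most $U$.

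Let $c_k$ be unused. If it is risky and $\tau_k\ne\infty$, take $m$ as in \eqref{P}. This type is not eliminated, by Remark~\ref{touch}. We replace $\nu_k$ by $\delta_m$ and $\tau_k$ by $0$, which is optimal because $m\le c_k$. In all other cases, let $\nu_k$ be a point mass at a type that is not eliminated, if there is one. If $\tau_k=\infty$, then $U\ge c_k$, so we may replace $\tau_k$ by any best response to the new belief. If $c_k\ge\hi$, we keep $\tau_k=0$. The result is a PBE satisfying D1, with the same outcome.

\medskip\noindent
{\bf Proof of (b).}
Consider the fixed point for a given $\eps>0$, and note that $U\ge U_0=c_0$. We show by downward induction on $k=n,\dots,1$ that
\begin{equation}\label{ind}
U_k>U_j\quad\text{on }\Theta\cap(c_k,c_{k+1}]\quad\text{for all }j<k.
\end{equation}
This is clear if $\tau_k=\infty$. Otherwise \eqref{P} gives a type $m\le c_k$ with $U_k(m)=U(m)\ge c_0$; in particular $\tau_k\ne0$. If \eqref{S} holds, as it does for $k=1$, then \eqref{ind} follows from Lemma~\ref{cross}.

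If \eqref{I} holds, we may assume that $\Theta\cap(c_k,c_{k+1}]=\{m_k\}$. By the induction hypothesis, $O_k$ has no point above $c_{k+1}$. So the part of $\rho_k+\eps\delta_{m_k}$ above $c_k$ is concentrated at $m_k$, and the rest is concentrated on $O_k$. Now \eqref{ind} follows from Lemma~\ref{employer}(iii).

By \eqref{ind}, $\rho_j((c_{j+1},\infty))=0$ for all $j$. These intervals are open, so the property passes to the weak limit constructed in (a).

\medskip\noindent
{\bf Proof of (c).}
In any PBE we have $U\ge c_0$. If $m\in O_k$, then Lemma~\ref{cross} gives $U_k>U_j$ on $(m,\hi]$ for all $j<k$. This proves monotonicity.

Now let the PBE satisfy D1, and suppose that $a_j(m')>0$ with $c_j<c_k<m'$. Then $U(m')=U_j(m')<c_k$. It suffices to show that $\nu_k$ is concentrated above $c_k$, since then $\tau_k=\infty$ and $U(m')\ge c_k$, a contradiction. If $c_k$ is used, this follows from monotonicity. If it is unused, Lemma~\ref{cross} shows that $m'$ eliminates every type $m\le c_k$, and it remains to find a type that is not eliminated. The function
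\[p\mapsto\max_\Theta\big(c_kq_{\tau(c_k,\nu^p)}-U\big),\qquad\nu^p=(1-p)\delta_{\lo}+p\delta_{\hi},\]
is continuous, negative at $p=0$ and positive at $p=1$. At a zero, Remark~\ref{touch} provides such a type.

\medskip\noindent
{\bf Proof of (d).}
Pooling on $c_0$ is supported by $\nu_1=\delta_{\lo}$ and $\tau_1=0$. By (c), every PBE satisfying D1 uses $c_1$, and by (a) there is such a PBE.

Consider any PBE that uses $c_1$. By monotonicity, $\rho_1$ has mass above $c_1$, so $\tau_1=\tau(c_1,\rho_1)$. If $c_0$ is also used, then $\tau_1$ is neither $0$ nor $\infty$. It is then proper, and $\rho_1$ has mass below $c_1$. Hence the strictly increasing function $U_1$ equals $c_0$ at some $\theta\in[\lo,c_1)$, which is the stated cutoff. On the other hand, pooling on $c_1$ is a PBE outcome exactly when $c_1q_{\tau(c_1,\rho)}\ge c_0$ on $\Theta$, or equivalently at $\lo$.

It remains to show that $\rho_1$ is the same in all PBEs that use $c_1$. Suppose that $\rho_1\ne\tilde\rho_1$ come from two of them. By monotonicity we may assume that $\tilde\rho_1=\rho_1+\eta$, where $0\ne\eta\le\rho_0$ and the support of $\eta$ lies weakly to the left of that of $\rho_1$. The first PBE then uses both claims. So $\tau_1=\tau_b$ is proper, and $\eta$ is concentrated below $c_1$. Lemma~\ref{employer}(ii) gives $\tilde\tau_1\le\tau_1$. But $\tilde U_1\ge c_0\ge U_1$ holds $\eta$-a.e., which forces $\tilde\tau_1=\tau_1$.

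Thus $z=0$ maximizes both $J_{c_1}(\tau_{b-z},\rho_1)$ and $J_{c_1}(\tau_{b-z},\tilde\rho_1)$. By \eqref{grad}, the function $z\mapsto q_{b-z}(m)=1-L(0,z)$ is Lipschitz uniformly in $m$, and its derivative at $0$ is strictly positive. We may therefore differentiate under the integrals and subtract, to obtain
\[0=\int(m-c_1)\,\partial_zq_{b-z}(m)\big|_{z=0}\,\eta(dm)<0.\]
This contradiction completes the proof.
\end{proof}

\begin{remark}
For $n=1$ the hypotheses in (b) and (c) are void. If also $\rho$ has two points, the second outcome in (d) is that of \cite[Theorem 7]{ET}; its formulas are recovered in Subsection~\ref{explicit}. For $n\ge2$ we make no general claim of uniqueness.
\end{remark}

\begin{remark}
For any fixed menu satisfying \eqref{order}, all the conditions \eqref{S} hold once $\omega^2/r$ is small enough. With the parameters $\lo=1.4$, $\hi=1.7$, $r=0.05$ and $\sigma=1$ used in \cite{ET}, the constant in \eqref{S} is about $1.38$. For the menu $\{1.4,1.45,1.5,1.6\}$ the two relevant ratios of $H$ are about $1.61$ and $1.54$. So (b) and (c) apply to this menu for every distribution with these extreme points.
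\end{remark}

\section{Extensions}\label{ext}

\subsection{Closed formulas for interlaced types}\label{explicit}

Let $\rho$ give mass $p_k>0$ to $\mu_k$, $k=0,\dots,n$, where
\[0<c_0\le\mu_0<c_1<\mu_1<\dots<c_n<\mu_n.\]
Let $\gamma_k$ and $\beta_k$ be given by \eqref{beta} with $(m,c,m')=(\mu_{k-1},c_k,\mu_k)$. Starting from $u_0=c_0$ and $x_n=p_n$, define
\[z_k=\Big(1-\frac{u_{k-1}}{c_k}\Big)^{1/\gamma_k},\qquad u_k=c_k\big(1-z_k^{1+\gamma_k}\big),\qquad x_{k-1}=p_{k-1}-\frac{z_kx_k}{\beta_k}.\]

\begin{proposition}
Assume \eqref{S} for all $k$. A PBE that uses every claim exists if and only if all $x_k$ are positive, and its outcome is then unique. Type $\mu_k$ claims $c_k$ with probability $x_k/p_k$ and $c_{k+1}$ otherwise, and receives $u_k$.
\end{proposition}

\begin{proof}
By \eqref{line} and \eqref{laplace}, a belief on $\{\mu_{k-1},\mu_k\}$ with odds $\beta_k/z$, $0<z<1$, gives
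\begin{equation}\label{two}
U_k(\mu_{k-1})=c_k(1-z^{\gamma_k}),\qquad U_k(\mu_k)=c_k(1-z^{1+\gamma_k}).
\end{equation}

A PBE that uses every claim satisfies D1, so it is monotone and has no underclaiming. For $k\ge1$ the rule $\tau_k$ is proper, so $\nu_k$ has mass on both sides of $c_k$. Since no type above $\mu_k$ claims $c_k$, each $\mu_k$, $k\ge0$, claims $c_k$ with positive probability. By monotonicity, $\nu_k$ has support $\{\mu_{k-1},\mu_k\}$ for $k\ge1$. The indifference of $\mu_{k-1}$ and \eqref{two} now show inductively that the odds at $c_k$ are $\beta_k/z_k$ and that $U(\mu_k)=u_k$. Bayes' rule then gives $\rho_k(\{\mu_k\})=x_k$ for $k=n,\dots,0$, so these numbers are positive.

Conversely, suppose that all $x_k$ are positive. Take the stated strategy with its Bayesian beliefs and best responses. By \eqref{two}, $U_k(\mu_{k-1})=U_{k-1}(\mu_{k-1})=u_{k-1}\ge c_0$. Lemma~\ref{cross} gives $U_k(\mu_i)>U_{k-1}(\mu_i)$ for $k\le i$, so no claim below $c_i$ is optimal for $\mu_i$. If some $c_k$ with $k\ge i+2$ were optimal for $\mu_i$, the same lemma would give $U_k(\mu_{k-1})>U_{k-1}(\mu_{k-1})$, which is false. Hence the optimal claims of $\mu_i$ are $c_i$ and, if $i<n$, $c_{i+1}$.
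\end{proof}

For $n=1$, the inequality $x_0>0$ is the condition $p<\hat p$ of \cite{ET}.

\subsection{Sharpness of the conditions}

The next result shows that the constant in \eqref{S} is optimal for Theorem~\ref{main}(c). It also shows that (b) fails if \eqref{I} is relaxed to allow two types. For (b), it leaves a gap of a factor two in $\omega$.

\begin{proposition}
Fix $0<\lo<\hi$ and $\sigma,r,R>0$. In each of the following cases there are a four-point distribution with extreme points $\lo,\hi$, and a menu with $n=2$ satisfying \eqref{order} and $H(c_2)>RH(c_1)$, such that the stated conclusion holds.
\begin{itemize}
\item[\rm(i)] If $R<\sqrt{1+\omega^2/(2r)}$: some PBE uses every claim and is not monotone.
\item[\rm(ii)] If $R<\sqrt{1+\omega^2/(8r)}$: exactly two types exceed $c_2$, and every PBE has underclaiming.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases the types will satisfy $c_0<\mu_0=\lo<c_1<\mu_1<c_2<\mu_2<\mu_3=\hi$. For $c>c_0$, let
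\[w_{c,s}(m)=c\Big(1-(1-c_0/c)^{\psi(m-s)/\psi(\lo-s)}\Big).\]
By \eqref{laplace}, this is the payoff from the claim $c$ against the line of slope $s$ that gives type $\lo$ the payoff $c_0$. By \eqref{line}, that line is the optimal boundary for a suitable belief on any two types that lie on opposite sides of $c$ and have midpoint $s$. Differentiation gives
\begin{equation}\label{ode}
w_{c,s}'(m)=\frac{w_{c,s}(m)\,\Phi(w_{c,s}(m)/c)}{\sqrt{\kappa^2+(m-s)^2}}.
\end{equation}

(i) By \eqref{ratio}, the ratio $H(\hi)/H(\lo)$ increases strictly from $1$ to $\infty$ as $c_0$ runs through $(0,\lo)$. First choose $c_0$ so that it equals $K/\kappa$. Put $f=w_{\lo,\lo}$, $g=w_{\hi,\hi}$ and $\Lambda(u)=\int_{c_0}^u(x\Phi(x/\hi))^{-1}dx$. By \eqref{ode} and \eqref{ratio},
\[(\Lambda\circ f)'\le\frac{\Phi(f/\lo)}{\kappa\,\Phi(f/\hi)}\le\frac1K<(\Lambda\circ g)'\qquad\text{on }(\lo,\hi],\]
so $f(\hi)<g(\hi)$. Now decrease $c_0$ slightly, so that this inequality persists and $R<H(\hi)/H(\lo)<K/\kappa$. Then $f'(\lo)=H(\lo)/\kappa>H(\hi)/K=g'(\lo)$.

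Set $c_1=\lo+h$, $\mu_1=\lo+2h$ and $c_2=\hi-h$. In this part we modify the ordering above by placing $\mu_2=\hi-2h$ just below $c_2$. Let $w_k=w_{c_k,c_k}$. As $h\to0$, we have $w_1\to f$ and $w_2\to g$ in $C^1$. Fix $h$ so small that $H(c_2)>RH(c_1)$ and
\begin{equation}\label{strict}
w_2(\mu_1)<w_1(\mu_1),\qquad w_2(\mu_i)>w_1(\mu_i),\quad i=2,3.
\end{equation}
The payoff $w_1$ arises from a belief $\nu_1$ on $\{\mu_0,\mu_1\}$, and $w_2$ arises from $\delta_{\mu_2}+\phi\delta_{\mu_3}$ for some $\phi>0$. The payoff of $\mu_0$ from $c_2$ is strictly increasing in the odds near $\phi$. By Lemma~\ref{employer}(i) and the intermediate value theorem, there are $\phi_\eps\to\phi$, as $\eps\to0$, such that the belief $\nu_2$ proportional to $\eps\delta_{\mu_0}+\delta_{\mu_2}+\phi_\eps\delta_{\mu_3}$ gives $U_2(\mu_0)=c_0$. For small $\eps$, \eqref{strict} holds with $U_2$ in place of $w_2$.

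Let $\nu_0=\delta_{\mu_0}$, $\rho_k=\nu_k/3$ and $\rho=\rho_0+\rho_1+\rho_2$. Type $\mu_0$ is indifferent between all claims, type $\mu_1$ prefers $c_1$, and the other types prefer $c_2$. This is a PBE in which $\mu_0$ claims $c_2$ with positive probability while $\mu_1$ claims $c_1$.

(ii) Choose $R'$ with $\max\{R,1\}<R'<\sqrt{1+\omega^2/(8r)}$, and set
\[c_0=\lo-h,\quad c_1=c_0+2h,\quad c_2=c_0+2R'h,\quad\mu_1=\tfrac12(c_1+c_2),\quad\mu_2=c_2+h.\]
Let $w_k=w_{c_k,s_k}$, where $s_1=(\mu_0+\mu_1)/2$ and $s_2=(\mu_0+\mu_3)/2$. As $h\to0$ we have $H(c_2)/H(c_1)\to R'$. Since $h\log(1/h)\to0$, we also have, for $i,k\in\{1,2\}$,
\[w_k(\mu_i)-c_0=(c_k-c_0)\Big(1-(1-c_0/c_k)^{\frac{\psi(\mu_i-s_k)}{\psi(\mu_0-s_k)}-1}\Big)\sim\frac{H(c_k)(\mu_i-\mu_0)}{\sqrt{\kappa^2+(s_k-\mu_0)^2}}.\]
The quotient of this expression for $k=2$ and $k=1$ tends to $R'/\sqrt{1+\omega^2/(8r)}<1$. Fix $h$ so small that $H(c_2)>RH(c_1)$ and $w_2(\mu_i)<w_1(\mu_i)$ for $i=1,2$.

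Let $\rho(\{\mu_i\})$ be proportional to $p_i$, where $p_3=1$ and $0<p_2\le1$. In any PBE, $J_{c_k}(\tau_k,\rho_k)\ge0$, and $c_0\le U_k\le c_k$ holds $\rho_k$-a.e. Hence
\[c_0(c_k-\mu_i)\,p_i\,a_k(\mu_i)\le c_k\Delta\sum_{l\ge k}p_l,\qquad0\le i<k\le2.\]
We can therefore fix first $p_1$ and then $p_0$, independently of $p_2$, so large that $a_2(\mu_1)<1$ and $a_0(\mu_0)>0$ in every PBE.

Suppose that PBEs with no underclaiming exist along a sequence $p_2\to0$. In each of them $U(\mu_0)=c_0$, type $\mu_1$ claims $c_1$ with positive probability, and $\mu_2,\mu_3$ claim only $c_2$. Since $\tau_1\ne\infty$, the support of $\nu_1$ is $\{\mu_0,\mu_1\}$. Thus $U_1=w_1$, and $U=w_1$ at $\mu_0$ and $\mu_1$.

By Lemma~\ref{compact}, along a subsequence $\nu_2\to\nu$ and $U_2\to\hat w=c_2q_{\hat\tau}$, where $\hat\tau$ maximizes $J_{c_2}(\cdot,\nu)$. Here $\nu(\{\mu_2\})=0<\nu(\{\mu_3\})$ and $\hat w(\mu_2)\ge w_1(\mu_2)$. For $i=0,1$ we have $\hat w(\mu_i)\le w_1(\mu_i)$, with equality if $\nu(\{\mu_i\})>0$. Optimality gives
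\[\int(m-c_2)(\hat w-w_2)\,d\nu\ge0.\]
The contributions of $\mu_0$ and $\mu_1$ are non-positive, so $\hat w(\mu_3)\ge w_2(\mu_3)$. Also $\hat w(\mu_0)\le c_0=w_2(\mu_0)$. Hence $\hat\tau$ is optimal for the belief on $\{\mu_0,\mu_3\}$ that generates $w_2$, and $\hat w=w_2$ by uniqueness. This contradicts $w_2(\mu_2)<w_1(\mu_2)$. So for all small $p_2$, every PBE has underclaiming.
\end{proof}

\subsection{Two risky salaries}

Finally, let $\Theta=\{\mu_0,\mu_1\}$ with $\mu_0<c_0<c_1<\mu_1$ and $n=1$. In \cite[Remark 9]{ET} it is asked whether an equilibrium can mix between the two claims in this case. It can, but only if nobody is hired. Let $\phi$ be the prior odds of $\mu_1$, and let $\beta(c)$ be given by \eqref{beta} with $(m,m')=(\mu_0,\mu_1)$.

\begin{proposition}
In this setting, every PBE that uses both claims has $\tau_0=\tau_1=0$. Such a PBE exists if and only if $\phi<\beta(c_1)$, and then there is one in which both types randomize.
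\end{proposition}

\begin{proof}
Suppose that both claims are used and that some $\tau_k\ne0$. Then $U>0$ for both types, so neither stopping time is $0$. Hence both beliefs give mass to $\mu_1$, and $U_0(\mu_1)=U_1(\mu_1)$. This contradicts Lemma~\ref{employer}(iii), applied with $c=c_1$, $\nu=\nu_1$, $\tilde c=c_0$ and $\tilde\tau=\tau_0$.

A strategy that uses both claims forms a PBE with $\tau_0=\tau_1=0$ exactly when the posterior odds satisfy $\phi_k\le\beta(c_k)$ for $k=0,1$. In that case $\phi=a_0(\mu_0)\phi_0+a_1(\mu_0)\phi_1$ with both weights positive, and $\beta(c_0)<\beta(c_1)$ gives $\phi<\beta(c_1)$. Conversely, if $\phi<\beta(c_1)$, choose $0<\phi_0<\min\{\phi,\beta(c_0)\}$ and $\phi<\phi_1<\beta(c_1)$. Write $\phi=\lambda_0\phi_0+\lambda_1\phi_1$ as a convex combination. Then $a_k(\mu_0)=\lambda_k$ and $a_k(\mu_1)=\lambda_k\phi_k/\phi$ define a strategy with these posterior odds in which both types randomize.
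\end{proof}

\end{document}
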